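# How many comparisons does the Cox proportional hazards model need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cox partial likelihood depends on the observed times only through their order, and sorting $n$ times takes about $\log_2 n$ comparisons per subject. The moment-assisted estimator of Su and Wang (2025) replaces the sort by a binary search in a pilot sample, but a logarithmic factor remains. This paper determines how many comparisons are needed. To come within $\varepsilon/n$ of the whole data estimator in mean square, the least number of comparisons per subject who exits before the end of the study is
$$\tfrac12\log_2\{\kappa/(12\varepsilon)\}+H,$$
up to an additive term between $-2.45$ and $0.09$, for all small $\varepsilon$. Here $\kappa$ is the probability of such an exit and $H$ is an explicit entropy of the efficient influence function. Thus each further comparison per subject divides the efficiency loss by four in the long run, and no procedure with $O(n)$ comparisons is fully efficient. The upper bound is attained by a single randomized sample moment. The lower bound covers all adaptive procedures, including those that compare subjects so that their errors cancel. It rests on a Hilbert-type inequality and a reverse Efron–Stein inequality for order polytopes.

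## 1 Introduction

In the Cox model (Cox, 1972) with time-independent covariates, the partial likelihood and its derivatives are cumulative sums over the ordered observed times. Each evaluation takes linear time once the data are sorted. The sort itself takes order $n\log n$ comparisons.

Several methods for large datasets reduce the work by using a subsample. Wang, Zeng and Lin (2024) update a subsample estimator with an estimated efficient score. Su and Wang (2025) combine a subsample of size $r$ with whole data sample moments. Their estimated optimal moment requires locating each time among $r_0$ pilot times, at a cost of $O(n\log r_0)$. At the optimal moment, their Condition 3(ii) reads $r^2/n\to\infty$, so their recommended choice $r_0=r^{2/3}\log r$ still uses order $\log n$ comparisons per subject. Iashchinskaia and Gladin (2026) retain full efficiency with grouped risk sets, but start from sorted times. Sampled risk sets (Goldstein and Langholz, 1992) and small random strata (Tarkhan and Simon, 2020) contrast each failure with only a few other subjects, and lose efficiency.

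These methods raise the question of how much of the order must be found to reach a given efficiency. To our knowledge, no lower bound has been given. Lower bounds for approximate sorting count the rankings within a given distance of the output (Wang, Mazumdar and Wornell, 2015; Farnoud, Schwartz and Bruck, 2016). That argument does not apply here. Our target is a vector of fixed dimension, which $O(\log n)$ bits describe to the required accuracy. Moreover, it is essentially a sum of terms of both signs, so a poor ranking might still give an accurate estimate.

This paper shows that such cancellation is possible, but saves fewer than $2.45$ comparisons per subject. It also constructs a moment-assisted estimator that is within $2.54$ comparisons per subject of the best procedure of any kind. These constants do not depend on the covariate dimension, the regression parameter, the baseline hazard or the censoring distribution. Table 1 summarizes the results.

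**Table 1.** Comparisons per exiting subject. The loss and the function $c(\varepsilon)$ are defined in Section 2, and $\varepsilon$ is small.

| Method | Loss | Comparisons |
|---|---|---|
| Whole data, by sorting | $0$ | $\log_2 n+O(1)$ |
| Proposed estimator | $\le\varepsilon$ | $\le c(\varepsilon)+0.09$ |
| Any threshold procedure | $\le\varepsilon$ | $\ge c(\varepsilon)-o(1)$ |
| Any comparison procedure | $\le\varepsilon$ | $\ge c(\varepsilon)-2.45$ |

Some ingredients come from other fields. The estimator uses dithered quantization (Schuchman, 1964). The form of $c(\varepsilon)$ is familiar from high-resolution quantization of sources that are encoded separately (Gish and Pierce, 1968; Misra, Goyal and Varshney, 2011). That theory does not cover comparisons between subjects, which confine the data to an order polytope (Stanley, 1986) rather than a box. Entropy methods for sorting on these polytopes go back to Kahn and Kim (1995). We use the *windows* studied by Aires and Kahn (2025). For the uniform distribution, they relate mean windows to volume and bound the variance of a single coordinate. Our Lemmas 1 and 2 handle non-uniform distributions and sums over all coordinates with arbitrary signs.

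Section 2 defines the problem, introduces the estimator and states the results. Section 3 works out an example, and Section 4 discusses limitations. Proofs are in Appendix A.

## 2 Methodology

### 2.1 Model Setup

From now on, logarithms are to base 2 and $\|\cdot\|$ is the Euclidean norm. Let $X\in\mathbb R^p$ be a time-independent covariate. The failure time $T$ has hazard $\lambda_0(t)e^{\beta_0^\top X}$ and is independent of the censoring time $C$ given $X$. The study ends at time 1. Put
$$Y=\min(T,C,1),\qquad \Delta=I(T=Y),\qquad A=I(Y<1),\qquad W=(A,\Delta,X).$$
We say that a subject *exits* if $A=1$, and write $\kappa=P(A=1)$. The data are $n$ independent copies $Z_i$ of $Z=(Y,W)$.

Let $s^{(k)}(t)=E\{I(Y\ge t)e^{\beta_0^\top X}X^{\otimes k}\}$, $\bar x=s^{(1)}/s^{(0)}$ and $\Sigma_0=\int_0^1\{s^{(2)}-s^{(0)}\bar x^{\otimes2}\}\lambda_0\,dt$. The efficient influence function is
$$\varphi(y,W)=\Sigma_0^{-1}\Big[\Delta\{X-\bar x(y)\}-e^{\beta_0^\top X}\int_0^y\{X-\bar x(t)\}\lambda_0(t)\,dt\Big].\tag{1}$$
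We write $\varphi'$ for its derivative in $y$. Under the conditions of Section 2.3, the whole data partial likelihood estimator satisfies (Andersen and Gill, 1982)
$$\sqrt n(\hat\beta-\beta_0)=n^{-1/2}\sum_{i=1}^n\varphi(Z_i)+o_P(1).\tag{2}$$

A **comparison procedure** is given, free of charge, all of $W_1,\dots,W_n$, independent random numbers, and the exact times of a uniform subsample of size $r=o(n)$. We label the subsample $1,\dots,r$. The procedure learns about the other times by asking questions of the form "is $Y_i<Y_j$?" or "is $Y_i<t$?". Each question, and the decision to stop, may depend measurably on everything seen so far. After $Q_n$ questions it outputs an estimate $\check\beta$. All other computation is free.

A **threshold procedure** asks only questions of the second form. The estimator of Su and Wang (2025) with the estimated optimal moment is an example, with thresholds at the pilot times. Any rank-based estimator can be computed by a comparison procedure.

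We measure a sequence of procedures by
$$\text{cost}=\limsup_{n\to\infty}\frac{E(Q_n)}{n\kappa},\qquad \text{loss}=\lim_{B\to\infty}\limsup_{n\to\infty}E\min\{n\|\check\beta-\hat\beta\|^2,B\}.$$
For a regular estimator, the convolution theorem identifies the loss with the excess of its asymptotic mean squared error over the efficiency bound $\operatorname{tr}\Sigma_0^{-1}$. The lower bounds below do not require regularity, and they allow the procedure to know the distribution of $Z$.

### 2.2 Dithered Moment Method

We construct a moment that is exactly unbiased for an estimate of $\varphi(Z_i)$, although it uses only a few comparisons involving $Y_i$. Unbiasedness matters because a fixed rounding bias would not average out over subjects.

Take $r=\lceil n^{3/4}\rceil$; sorting this subsample would take only $o(n)$ comparisons. From it, compute the partial likelihood estimator $\tilde\beta$, the information matrix $\tilde\Sigma$, the risk set mean at $\tilde\beta$ and the Breslow estimator. Interpolate the last two linearly on a grid of $\lceil r^{1/4}\rceil$ equal intervals, obtaining $\tilde x$ and $\tilde\Lambda$. Put $\tilde\lambda=\tilde\Lambda'$, with right derivatives used at corners. Let $\tilde\varphi$ be (1) with $(\tilde\beta,\tilde\Sigma,\tilde x,\tilde\lambda)$ substituted, or zero if these estimates do not exist or $\tilde\Sigma$ is singular.

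We also need conditional quantiles of $Y$ given $W$. Partition $\mathbb R^p$ into cubes of side $r^{-1/(2p)}$. Use the empirical quantiles among subsample members with the same $(A,\Delta)$ and with $X$ in the same cube. If there are none, use the quantiles of the uniform distribution.

Fix a tuning parameter $\delta\in(0,1)$ and let $j=\lceil\frac12\log(1/\delta)\rceil$. For a subject outside the subsample with $A=0$, set $h=\tilde\varphi(1,W)$. For one with $A=1$, draw fresh independent uniform variables $U,V$ on $(0,1)$ and proceed as follows.

1. Cut $(0,1]$ at the estimated conditional quantiles of levels $k/2^j$, $0<k<2^j$. With $j$ comparisons, find the bin $(u,u+d]$ that contains $Y$.

2. Put
$$m=\delta^{-1}\min\big[1,\ d\{\|\tilde\varphi'(u,W)\|+\delta^{1/4}\}\big],\qquad M=\lceil m+U\rceil .$$
Locate $Y$ by balanced binary search among the knots $v_k=u+d(k+V)/M$, $k=0,\dots,M-1$.

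3. With $\chi(v)=I(v<Y)-(u+d-v)/d$, set
$$h=\frac1d\int_u^{u+d}\tilde\varphi(v,W)\,dv+\frac dM\sum_{k=0}^{M-1}\tilde\varphi'(v_k,W)\chi(v_k).\tag{3}$$

The answers in step 2 determine every $\chi(v_k)$. The proposed estimator is
$$\check\beta_\delta=\tilde\beta+\frac1{n-r}\sum_{i>r}h_i .$$
It is a threshold procedure, and it uses no knowledge of the distribution of $Z$.

### 2.3 Asymptotic Properties

We work under the following conditions.

**Condition 1.** (i) $X$ is bounded; (ii) $\lambda_0$ is Lipschitz on $[0,1]$; (iii) $P(Y=1)>0$; (iv) $\Sigma_0$ is positive definite.

**Condition 2.** Given $W$ with $A=1$, the time $Y$ has a density $f(y\mid W)$ on $(0,1)$ that is bounded, bounded away from zero and Lipschitz in $y$, uniformly in $W$.

**Condition 3.** $E\{\log\|\varphi'(Y,W)\|\mid A=1\}>-\infty$.

Conditions 1 and 2 imply that $\bar x'$ is Lipschitz. Hence
$$\varphi'(y,W)=-\Sigma_0^{-1}\big[\Delta\bar x'(y)+e^{\beta_0^\top X}\{X-\bar x(y)\}\lambda_0(y)\big]$$
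is bounded and Lipschitz in $y$, uniformly in $W$.

Condition 3 says that the time of each exiting subject matters. It follows from the other two conditions when $X$ has a bounded density. Indeed, the first coordinate of the bracket above has a derivative in $X_1$ equal to $1+\beta_{01}\{X_1-\bar x_1(y)\}$ times a factor bounded away from zero. That coordinate is therefore smaller than $t$ in absolute value on a set of values of $X_1$ of length $O(t^{1/2})$.

Define
$$H=E\Big\{\log\frac{\|\varphi'(Y,W)\|}{f(Y\mid W)}\ \Big|\ A=1\Big\},\qquad c(\varepsilon)=H+\frac12\log\frac{\kappa}{12\varepsilon}.$$
If $p=1$ and $\varphi$ is monotone in $y$, then $H$ is the conditional differential entropy of $\varphi(Z)$ given $W$ among exiting subjects.

**Theorem 1.** *Under Conditions 1–3, for each fixed $\delta$ there is a matrix $\Gamma_\delta$ such that*
$$\sqrt n\begin{pmatrix}\hat\beta-\beta_0\\ \check\beta_\delta-\hat\beta\end{pmatrix}\xrightarrow{d}N\left(0,\begin{pmatrix}\Sigma_0^{-1}&0\\0&\Gamma_\delta\end{pmatrix}\right).$$
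*The sample covariance of the $h_i$ is consistent for $\Sigma_0^{-1}+\Gamma_\delta$. For all sufficiently small $\varepsilon$, the choice $\delta=(12\varepsilon/\kappa)^{1/2}$ has loss $\operatorname{tr}\Gamma_\delta\le\varepsilon$ and cost at most $c(\varepsilon)+0.09$.*

Wald intervals are therefore valid for every fixed $\delta$. The next theorem is the main result. It shows that no procedure is much cheaper.

**Theorem 2.** *Under Conditions 1–3, every comparison procedure with loss at most $\varepsilon$ satisfies*
$$\liminf_{n\to\infty}\frac{E(Q_n)}{n\kappa}\ge c(\varepsilon)-\log(\pi\sqrt3)-o(1).$$
*For threshold procedures the term $\log(\pi\sqrt3)$ can be omitted. The $o(1)$ term tends to zero with $\varepsilon$ and does not depend on the procedure.*

Since $\log(\pi\sqrt3)<2.45$, the two theorems give the bounds in Table 1. Equivalently, for all large $c$, the least loss attainable at cost $c$ lies between
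$$\frac{\kappa\,4^{H-c}}{356}\qquad\text{and}\qquad\frac{\kappa\,4^{H-c}}{10}.$$

**Corollary 1.** *Under Conditions 1–3, if a comparison procedure satisfies $\sqrt n(\check\beta-\hat\beta)=o_P(1)$, then $E(Q_n)/n\to\infty$. Conversely, for any $\delta_n\to0$ we have $\sqrt n(\check\beta_{\delta_n}-\hat\beta)=o_P(1)$ and $Q_n\le n\{\frac32\log(1/\delta_n)+4\}$.*

Thus the factor $\log r_0$ in the cost of the optimal moment can be replaced by any sequence that tends to infinity, but not by a constant.

## 3 A Two-sample Example

Let $X=\pm1$ with equal probabilities, $\beta_0=0$ and $\lambda_0=1$, with no censoring before time 1. Then $\kappa=\Sigma_0=1-e^{-1}$, $\varphi(Z)=X(\Delta-Y)/\kappa$ and
$$H=E(Y\mid Y<1)\log e\approx0.603 .$$
A variance inflation of $0.01\%$ corresponds to $\varepsilon=10^{-4}/\kappa$, for which the asymptotic formula gives $c(\varepsilon)\approx4.8$. Sorting the exit times at $n=10^7$ takes about 21 comparisons each.

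Stratifying the partial likelihood on random blocks of size $k$ is markedly worse. Every risk set then has at most $k$ members, so at least a fraction $1/k$ of the information is lost. Sorting the blocks to reach loss $\varepsilon$ therefore costs at least $\log(1/\varepsilon)-O(1)$, twice the optimal leading term.

The example also shows that cancellation helps. Locate each exit time among $2^j$ equal cells. Within each cell, match subjects with $X=1$ to subjects with $X=-1$, and compare the two members of each pair. Only $O_P(\sqrt n)$ subjects remain unmatched, so the cost is $j+\frac12$.

Output $\beta_0$ plus the conditional expectation of $n^{-1}\sum_i\varphi(Z_i)$ given the $W_i$ and the answers. The difference of two independent uniform variables on $(0,1)$ has variance $1/18$ given its sign. The loss is therefore $\varepsilon=\{1+o(1)\}4^{-j}/(36\kappa)$ as $j\to\infty$, and
$$c(\varepsilon)-j\to H+\log(\kappa\sqrt3)\approx0.73 .$$
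This procedure, which uses the known distribution, beats every threshold procedure by about $0.23$ comparisons per exiting subject. Some positive constant must therefore be subtracted in the general bound of Theorem 2.

## 4 Concluding Remark

For the Cox model, a single sample moment makes nearly the best possible use of comparisons. The exact additive constant for general procedures remains open.

The results concern time-independent covariates and access to the times through comparisons. This is the natural cost for a rank-based method, but it is not a bound on machine time. An algorithm that rounds the times, or evaluates a parametric score at them, can read many digits in one operation. The results are also asymptotic, and no simulations are reported.

## Appendix A Proofs of Theorems 1 and 2

We begin with three lemmas, which are needed for Theorem 2. Let $C_0\ge1$ bound $f$, $1/f$, $\|\varphi'\|$ and the Lipschitz constants of $f$ and $\varphi'$.

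An *order region* is a nonempty set
$$K=\{y\in\mathbb R^N:\ \alpha_i<y_i<\alpha_i'\text{ for all }i,\quad y_i<y_k\text{ whenever }i\to k\},$$
where the $\alpha_i,\alpha_i'$ are finite and $\to$ is a relation on $\{1,\dots,N\}$. The relation has no cycles because $K$ is nonempty. For $y\in K$ put
$$y_i^-=\max(\{\alpha_i\}\cup\{y_k:k\to i\}),\qquad y_i^+=\min(\{\alpha_i'\}\cup\{y_k:i\to k\}),$$
$$a_i=y_i-y_i^-,\qquad b_i=y_i^+-y_i,\qquad \ell_i=a_i+b_i .$$
The *window* $(y_i^-,y_i^+)$ is the range of coordinate $i$ when the other coordinates are fixed. It does not depend on $y_i$.

**Lemma 1.** *For every order region,*
$$\int_K\prod_{i=1}^N\frac1{\ell_i(y)}\,dy\le\pi^N .$$
*If the relation is empty, so that $K$ is a box, the integral equals 1.*

*Proof.* The statement for boxes is immediate. Define $t:K\to(0,1)^N$ by $t_i=a_i/\ell_i$, so that
$$y_i=(1-t_i)y_i^-+t_iy_i^+ .\tag{4}$$

We first show that $t$ is injective, by a maximum principle of the kind used for Richman games (Lazarus et al., 1999). Suppose $t(y)=t(z)$ and $D=\max_i(y_i-z_i)>0$. Among the maximizers choose $i$ with the smallest $y_i$. No $k$ with $k\to i$ is a maximizer, so $y_i^--z_i^-<D$. Also $y_i^+-z_i^+\le D$. Then (4) gives $y_i-z_i<D$, a contradiction. Exchanging $y$ and $z$ gives $y=z$.

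Off finitely many hyperplanes the map $t$ is smooth, and
$$\ell_i\nabla t_i=(1-t_i)(\mathbf e_i-\nabla y_i^-)+t_i(\mathbf e_i-\nabla y_i^+),$$
where $\mathbf e_i$ is the $i$th coordinate vector and each $\nabla y_i^{\pm}$ is zero or a coordinate vector. Expand the determinant with these rows by multilinearity. Each of the $2^N$ terms is a positive weight times $\det(I-P)$, where $P$ is the adjacency matrix of a directed graph with out-degrees at most one.

If this graph has a cycle, the corresponding rows of $I-P$ sum to zero and the determinant is 0. Otherwise $P$ is nilpotent and the determinant is 1. The choice of all lower ends gives no cycle, and neither does the choice of all upper ends. Hence
$$\det(\nabla t)\prod_i\ell_i\ \ge\ \prod_i(1-t_i)+\prod_it_i\ \ge\ \prod_i\{t_i(1-t_i)\}^{1/2}.$$
By injectivity and a change of variables,
$$\int_K\prod_i\ell_i^{-1}\,dy\le\int_{(0,1)^N}\prod_i\{t_i(1-t_i)\}^{-1/2}\,dt=\pi^N.\qquad\square$$

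For a chain, the integrand is a product of Hilbert kernels $1/(x+x')$ in consecutive spacings, and $\pi$ is the constant in Hilbert's inequality. Lemma 1 shows that the same constant works for every partial order.

**Lemma 2.** *Let $K$ be an order region contained in a product of intervals $I_i$. Let $(Y_1,\dots,Y_N)$ have density proportional to $\prod_if_i(y_i)$ on $K$, where $1\le f_i\le1+\eta$ on $I_i$. Let $g_i:I_i\to\mathbb R^p$ be Lipschitz, and let $\gamma_i\in\mathbb R^p$ satisfy $\gamma_i^\top g_i'\ge\|\gamma_i\|^2$ almost everywhere on $I_i$. Then for every $z\in\mathbb R^p$,*
$$E\Big\|\sum_ig_i(Y_i)-z\Big\|^2\ge\frac1{36(1+\eta)^2}\sum_i\|\gamma_i\|^2E(\ell_i^2).$$
*If the relation is empty, 36 can be replaced by 12.*

*Proof.* Write $R=\sum_i\|\gamma_i\|^2E(\ell_i^2)$ and put
$$\nu_i=a_ib_i,\qquad \xi_i=-\frac{\partial_i\nu_i}{f_i}=\frac{a_i-b_i}{f_i},\qquad \xi=\sum_i\gamma_i\xi_i .$$
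We show that $\xi$ is well correlated with the sum and has a small second moment.

Let $E_i$ denote expectation given all coordinates except the $i$th. The conditional density is $f_i/F_i$ on the window, where $\ell_i\le F_i\le(1+\eta)\ell_i$. The function $\nu_i$ vanishes at both ends of the window and has integral $\ell_i^3/6$ over it. Integration by parts gives $E_i\xi_i=0$ and
$$E_i(\xi_i\gamma_i^\top g_i)=F_i^{-1}\int\gamma_i^\top g_i'\,\nu_i\,dy_i\ge\frac{\|\gamma_i\|^2\ell_i^2}{6(1+\eta)}.$$
Consequently
$$E\Big[\xi^\top\Big\{\sum_ig_i(Y_i)-z\Big\}\Big]\ge\frac R{6(1+\eta)}.\tag{5}$$
Since $f_i\ge1$, direct integration also gives
$$E_i(\xi_i^2)\le\ell_i^2/3,\qquad E_i(a_i^2/f_i^2)\le\ell_i^2/3,\qquad E_i(b_i^2/f_i^2)\le\ell_i^2/3.\tag{6}$$

For the cross terms, take $i\ne k$ and fix the other coordinates. A nonempty section of $K$ is a convex polygon. On each of its sides, $y_i$ or $y_k$ is at an end of its window, so $\nu_i$ or $\nu_k$ vanishes identically on that side. Both functions are continuous and piecewise polynomial. Green's theorem gives
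$$\iint(\partial_i\nu_i\,\partial_k\nu_k-\partial_k\nu_i\,\partial_i\nu_k)\,dy_i\,dy_k=\oint\nu_i\,d\nu_k=0 .$$
The factors $f_if_k$ in the density cancel those in $\xi_i\xi_k$. Therefore
$$E(\xi_i\xi_k)=E\{\partial_k\nu_i\,\partial_i\nu_k/(f_if_k)\}.$$

Almost everywhere, $\partial_k\nu_i=a_iI(y_i^+=y_k)-b_iI(y_i^-=y_k)$. So when $y_i<y_k$, the product $\partial_k\nu_i\,\partial_i\nu_k$ vanishes unless $y_i^+=y_k$ and $y_k^-=y_i$. In that case it equals $-a_ib_k$. Each index is the lower member of at most one such pair and the upper member of at most one. Moreover,
$$2|\gamma_i^\top\gamma_k|\frac{a_ib_k}{f_if_k}\le\|\gamma_i\|^2\frac{a_i^2}{f_i^2}+\|\gamma_k\|^2\frac{b_k^2}{f_k^2}.$$
Summing over these pairs and using (6), we obtain
$$E\|\xi\|^2\le\sum_i\|\gamma_i\|^2E\Big(\xi_i^2+\frac{a_i^2+b_i^2}{f_i^2}\Big)\le R .$$
If the relation is empty, the cross terms vanish and $E\|\xi\|^2\le R/3$. Both claims now follow from (5) and the Cauchy–Schwarz inequality. $\square$

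**Lemma 3.** *Assume Conditions 1–3 and let $S=\sum_{i>r}\varphi(Z_i)$. Suppose a comparison procedure asks $Q$ questions and outputs $\hat S$ with $E\|\hat S-S\|^2\le(n-r)\varepsilon$. Then*
$$\frac{E(Q)}{(n-r)\kappa}\ge c(\varepsilon)-\log(\pi\sqrt3)-o(1)\qquad(\varepsilon\to0),$$
*uniformly over $n>r$ and over procedures. For threshold procedures, $\log(\pi\sqrt3)$ can be omitted.*

*Proof.* We may assume $E(Q)<\infty$. Let $\omega$ consist of the subsample, all the $W_i$ and the procedure's random numbers. Let $\mathcal I=\{i>r:A_i=1\}$. Given $\omega$, the times $Y_i$, $i\in\mathcal I$, are independent with densities $f_i=f(\cdot\mid W_i)$, and all other times are known.

Given $\omega$, the procedure is a deterministic binary tree. Up to a null set, each leaf of positive probability is an order region $K\subset(0,1)^{\mathcal I}$. For a threshold procedure its relation is empty. Let $\ell_i$ be the window lengths of the observed data in the observed leaf, and let $G_i=\|\varphi'(Z_i)\|$.

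For variables $\zeta_i$ write
$$\bar E(\zeta)=\frac1{(n-r)\kappa}E\sum_{i\in\mathcal I}\zeta_i .$$
This is expectation under a probability measure $\bar P$, under which $Z$ has its conditional distribution given $A=1$.

*Step 1: short windows need many comparisons.* Let $P_K$ be the probability of leaf $K$ given $\omega$. On that leaf the times have density $\prod_if_i/P_K$. By Jensen's inequality and Lemma 1,
$$E\Big\{\log\frac{P_K}{\prod_i\pi\ell_if_i(Y_i)}\ \Big|\ \omega,K\Big\}\le\log\int_K\prod_i(\pi\ell_i)^{-1}dy\le0 .$$
Kraft's inequality gives $E(Q)\ge E(-\log P_K)$. Hence
$$\frac{E(Q)}{(n-r)\kappa}\ge-\bar E\log(\pi\ell f)=H-\log\pi-\bar E\log(G\ell).\tag{7}$$
For threshold procedures the term $\log\pi$ is absent.

*Step 2: a small error needs short windows.* Let $\rho=\varepsilon^{1/10}$. Lay down a grid of mesh $\rho^2$ with an independent uniform shift. Let $I_i$ be the part in $(0,1)$ of the grid cell containing $Y_i$. Condition on $\omega$, $K$, the grid and all the $I_i$. Then $\hat S$ is constant, and the times have density proportional to $\prod_if_i$ on the order region $K\cap\prod_iI_i$. Its window lengths $\ell_i^*$ are the lengths of the original windows intersected with $I_i$.

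On $I_i$ the ratio of any two values of $f_i$ is at most $1+C_0^2\rho^2$. Let $q_i$ be the value of $\varphi'(\cdot,W_i)$ at the midpoint of $I_i$, and set
$$\gamma_i=(1-C_0\rho)\,q_i\,I(\|q_i\|\ge\rho).$$
Since $\|\varphi'-q_i\|\le C_0\rho^2$ on $I_i$, we have $\gamma_i^\top\varphi'\ge\|\gamma_i\|^2$ there for small $\rho$. After rescaling each $f_i$, Lemma 2 applies with $\eta=C_0^2\rho^2$. Averaging over the conditioning variables gives
$$\kappa\,\bar E(\|\gamma\|^2\ell^{*2})\le36\{1+o(1)\}\varepsilon .$$

If $G_i\ge2\rho$ and $\rho$ is small, then $\|\gamma_i\|\ge(1-C_0\rho)^2G_i$ for every shift. Given $\omega$ and the data, choose a subinterval of the original window that contains $Y_i$ and has length $\min(\ell_i,\rho^3)$. It contains no grid point with probability at least $1-\rho$, and in that case $\ell_i^*\ge\min(\ell_i,\rho^3)$. Therefore
$$\bar E\{G^2\min(\ell,\rho^3)^2I(G\ge2\rho)\}\le B_\varepsilon,\qquad B_\varepsilon=\{1+o(1)\}\frac{36\varepsilon}\kappa .\tag{8}$$
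For threshold procedures, 36 is replaced by 12.

*Step 3: combining the bounds.* Let $\mathcal G=\{G\ge2\rho,\ \ell\le\rho^3\}$ and $\theta=1-\bar P(\mathcal G)$. By (8),
$$\theta\le\bar P(G<2\rho)+B_\varepsilon/(4\rho^8).$$
Condition 3 makes the first term $o\{1/\log(1/\rho)\}$. The second is $O(\varepsilon^{1/5})$. Thus $\theta\log(1/\varepsilon)\to0$.

We always have $G\ell\le C_0$. Jensen's inequality on $\mathcal G$ and (8) give
$$\bar E\log(G\ell)\le\theta\log C_0+\frac{1-\theta}2\log\frac{B_\varepsilon}{1-\theta}=\frac12\log B_\varepsilon+o(1).$$
Substituting in (7) proves both claims. Every $o(1)$ term is bounded in terms of $\varepsilon$ and the distribution of $Z$ alone. $\square$

### Proof of Theorem 1

*The subsample estimates.* The subsample partial likelihood estimator, information matrix, risk set mean and Breslow estimator have errors $O_P(r^{-1/2})$, the last two uniformly on $[0,1]$. These are the standard rates, which follow from Andersen and Gill (1982) and Donsker's theorem for the risk set sums. Since $\bar x'$ and $\lambda_0$ are Lipschitz, interpolation on a mesh of order $r^{-1/4}$ gives
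$$\sup\|\tilde x-\bar x\|=O_P(r^{-1/2}),\qquad \sup\|\tilde x'-\bar x'\|+\sup|\tilde\lambda-\lambda_0|=O_P(r^{-1/4}).$$
In particular, $\tilde\varphi\to\varphi$ and $\tilde\varphi'\to\varphi'$ uniformly in probability.

Let $E_*$ denote expectation over a new subject given the subsample. Using the intensity of the failure process and expanding in $\tilde\beta-\beta_0$,
$$\begin{aligned}\tilde\Sigma\,E_*\tilde\varphi(Z)&=\int_0^1E_*\big[I(Y\ge t)\{X-\tilde x(t)\}\{e^{\beta_0^\top X}\lambda_0(t)-e^{\tilde\beta^\top X}\tilde\lambda(t)\}\big]dt\\&=\int_0^1(\bar x-\tilde x)s^{(0)}(\lambda_0-\tilde\lambda)\,dt-\{\Sigma_0+O_P(r^{-1/4})\}(\tilde\beta-\beta_0).\end{aligned}$$
Hence $\tilde\beta+E_*\tilde\varphi(Z)=\beta_0+O_P(r^{-3/4})=\beta_0+o_P(n^{-1/2})$. The conditional variance of $\tilde\varphi(Z)-\varphi(Z)$ is $o_P(1)$. Together with (2), this yields
$$\sqrt n(\check\beta_\delta-\hat\beta)=\frac{\sqrt n}{n-r}\sum_{i>r}e_i+o_P(1),\qquad e_i=h_i-\tilde\varphi(Z_i),\tag{9}$$
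with a remainder that does not depend on $\delta$.

*The dithering error.* For $A=0$ we have $e=0$. For $A=1$, integration by parts gives
$$\tilde\varphi(Y,W)=\frac1d\int_u^{u+d}\tilde\varphi\,dv+\int_u^{u+d}\tilde\varphi'\chi\,dv .$$
By (3),
$$e=\frac dM\sum_k\tilde\varphi'(v_k,W)\chi(v_k)-\int_u^{u+d}\tilde\varphi'\chi\,dv.\tag{10}$$
This has mean zero over $V$, given everything else. Also $\|e\|\le2\sup\|\tilde\varphi'\|$.

Call the scheme *ideal* when it uses $\varphi$ and the true conditional quantiles. Let $e^\circ$ be its error, for the same $Z,U,V$.

Partitioning regression estimates on cubes of side $b$ are $L^2$-consistent for any distribution with bounded response when $b\to0$ and $rb^p\to\infty$ (Györfi et al., 2002, Theorem 4.2). Apply this to $I(Y\le t)$ within each stratum of $(A,\Delta)$, for $t$ in a finite grid. Since $f\ge1/C_0$, the estimated quantiles at a new $W$ converge in probability.

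In the ideal scheme, almost surely $Y$ is neither a quantile nor a knot, and $m+U$ is not an integer. So for fixed $\delta$, the two schemes have the same $M$ and receive the same answers with probability tending to one, and $e-e^\circ=o_P(1)$. The bound on $\|e\|$ then gives $E_*\|e-e^\circ\|^2=o_P(1)$.

We may therefore replace $e_i$ by $e_i^\circ$ in (9). The pairs $(\varphi(Z_i),e_i^\circ)$ are independent, identically distributed and bounded, and $E(e^\circ\mid Z)=0$. The central limit theorem and the law of large numbers prove the first two claims, with $\Gamma_\delta=E(e^{\circ\otimes2})$.

The number of comparisons for one subject is at most
$$j+\lceil\log(\delta^{-1}+3)\rceil\le\tfrac32\log(1/\delta)+4.\tag{11}$$
By bounded convergence, the cost equals that of the ideal scheme. It remains to study the ideal scheme as $\delta\to0$.

*The loss.* Each bin has conditional probability $2^{-j}$, so $d$ is of exact order $\delta^{1/2}$, uniformly. For small $\delta$,
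$$m=d\{\|\varphi'(u,W)\|+\delta^{1/4}\}/\delta ,$$
and $m$ lies between constant multiples of $\delta^{-1/4}$ and $\delta^{-1/2}$.

In (10), split $\varphi'(v,W)$ into the constant $\varphi'(Y,W)$ and a remainder. With $x=M(Y-u)/d$, the constant contributes exactly
$$\varphi'(Y,W)\,\frac dM\Big\{\lceil x-V\rceil-(x-V)-\frac12\Big\}.$$
The term in braces is uniform on $(-\frac12,\frac12)$. The remainder multiplied by $\chi$ has total variation at most $3C_0d$ on the bin, so it contributes at most $3C_0d^2/M$ in norm. Since $M\ge m$ and $d=o(\delta^{1/4})$, for small $\delta$ we have
$$\{E(\|e^\circ\|^2\mid Z,U)\}^{1/2}\le\frac dm\Big\{\frac{\|\varphi'(u,W)\|+C_0d}{\sqrt{12}}+3C_0d\Big\}\le\frac\delta{\sqrt{12}} .$$
Hence $\operatorname{tr}\Gamma_\delta\le\kappa\delta^2/12=\varepsilon$.

*The cost.* A balanced binary tree with $N=2^{k+\vartheta}$ leaves, where $k$ is an integer and $0\le\vartheta<1$, has average leaf depth
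$$k+2-2^{1-\vartheta}\le\log N+0.087 .$$
Given $W,U,V$ and the bin, each of the $M+1$ cells cut out by the knots has probability at most $\{1+O(d)\}/M$. The expected number of comparisons in step 2 is thus at most
$$\{1+O(\delta^{1/4})\}\{\log(M+1)+0.087\}=\log m+0.087+o(1).$$
Also $2^{-j}=d\,f(Y\mid W)\{1+O(d)\}$, so
$$j+\log m\le\log\frac1\delta+\log\frac{\|\varphi'(Y,W)\|+2\delta^{1/4}}{f(Y\mid W)}+o(1),$$
uniformly. By monotone convergence, the cost is at most $\log(1/\delta)+H+0.087+o(1)$. This is at most $c(\varepsilon)+0.09$ for small $\varepsilon$. $\square$

### Proof of Theorem 2

Let $S$ be as in Lemma 3. Put $S_n=n^{-1/2}S$ and $D_n=\sqrt n(\check\beta-\beta_0)$. By (2) and $r=o(n)$,
$$D_n-S_n=\sqrt n(\check\beta-\hat\beta)+o_P(1).$$
Let $D_n^B$ be the projection of $D_n$ on the ball of radius $B$ about the origin. Considering the cases $\|S_n\|\le B$ and $\|S_n\|>B$ gives
$$\|D_n^B-S_n\|^2\le\min(\|D_n-S_n\|^2,4B^2)+4\|S_n\|^2I(\|S_n\|>B).$$
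Since $\varphi$ is bounded with mean zero, $E\|S_n\|^4$ is bounded. Therefore
$$\limsup_{n\to\infty}E\|D_n^B-S_n\|^2\le\varepsilon+O(B^{-2}).$$

Choose $B$ large. For all large $n$, the output $\hat S=\sqrt nD_n^B$ satisfies $E\|\hat S-S\|^2\le(n-r)(1+\varepsilon)\varepsilon$, and it needs no further comparisons. Its dependence on $\beta_0$ is allowed, because Lemma 3 holds for procedures that know the distribution. Apply that lemma and note that $c\{(1+\varepsilon)\varepsilon\}=c(\varepsilon)-o(1)$. $\square$

### Proof of Corollary 1

A procedure with $\sqrt n(\check\beta-\hat\beta)=o_P(1)$ has loss zero. Theorem 2 then applies for every small $\varepsilon$, and $c(\varepsilon)\to\infty$ as $\varepsilon\to0$.

For the converse, (11) gives the bound on $Q_n$. The knot spacing always satisfies $d/M\le\delta_n^{3/4}$, and $\varphi'\chi$ has total variation at most $3C_0$ on the bin. Writing $\tilde\varphi'=\varphi'+(\tilde\varphi'-\varphi')$ in (10), we get
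$$\|e\|\le3C_0\delta_n^{3/4}+2\sup\|\tilde\varphi'-\varphi'\|=o_P(1).$$
Given the subsample, the $e_i$ are independent with mean zero, so (9) completes the proof. $\square$
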